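# Debiased Contrastive Learning Recovers Causal Features at the Minimax Rate, with an Elbow for Rough Instruments

Claude

*Autonomous unpublished manuscript*

## Abstract

When the latent features of a high-dimensional treatment follow an exponential family given an instrument, contrastive learning can identify them up to an affine map from infinitely many observations. We determine how accurately this can be done from $n$ observations with a continuous instrument and an unknown nonlinear first stage. Suppose the feature map has smoothness $s$ on a support of dimension $d$, and the first stage has smoothness $\beta$ in $q$ instruments. We prove that the minimax error is of order
$$\max\{n^{-s/(2s+d)},\ n^{-4\beta/(4\beta+q)}\},$$
with no logarithmic gap and no smoothness condition on the base measure that carries the confounding. InfoNCE followed by three rounds of bias correction attains this rate. The second term is the cost of affine recovery: it disappears if a nonlinear change of coordinates is allowed. The upper bound carries over to two-stage least squares on the learned features.

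## 1 Introduction

Instrumental variable (IV) regression estimates the effect of a confounded treatment $X$ from the variation induced by an instrument $A$. If $X$ is an image or a text, its effect is more naturally described through latent features, and these must first be learned. The InfoIV paper (Anonymous, n.d.) proposes to learn them by treating $A$ as the auxiliary variable of nonlinear independent component analysis (ICA). Its main result, Theorem 4.1, asserts that an InfoNCE minimizer recovers the sufficient statistics of the latent distribution up to an affine map, given infinite data.

That theorem needs a repair when the first stage is nonlinear (Remark 4.2). With a richer critic, the conclusion follows from known identifiability arguments (Hyvärinen et al., 2019; Khemakhem et al., 2020; Roeder et al., 2021). These arguments compare exact conditional distributions at several values of $A$. A continuous instrument never takes the same value twice, so they do not tell us what a sample can achieve.

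The closest finite-sample results concern contrastive nonlinear ICA. Lyu & Fu (2022) bound a measure of entanglement by the Rademacher complexity and approximation error of the whole critic. Jiang (2026) gives upper and lower sample-complexity bounds for encoder classes of parametric complexity. That work requires the conditional distributions to be uniformly separated, which excludes a continuously varying first stage. Li et al. (2026) give approximation rates for inner-product critics. A bound that passes through the risk of the whole critic includes the error of learning the first stage, whose usual order is $n^{-\beta/(2\beta+q)}$ (Stone, 1982).

We show that the features can be learned much more accurately than this, and we find the exact limit. Put
$$\beta_*=\frac{sq}{4(s+d)}.$$
For $\beta\ge\beta_*$, the features are recovered at the ordinary regression rate $n^{-s/(2s+d)}$. For $\beta<\beta_*$, the optimal rate is $n^{-4\beta/(4\beta+q)}$. To our knowledge, this second regime, the threshold, and an estimator that is optimal on both sides are new.

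The *key idea* is that unresolved variation in the first stage looks like curvature in the features. Fluctuations of size $\delta$ in the natural parameter can imitate replacing a feature $t_1$ by $t_1+\delta^2t_1^2/2$. To tell the two apart, one needs observations with nearly equal instruments. Counting such observations gives the lower bound, and using them in U-statistics gives the correction that attains it.

Section 2 gives background and Section 3 defines the model. Section 4 presents the estimator and the results, and Section 5 discusses their limits. The main proofs are in Appendix A.

## 2 Instrumental Variable Regression

Consider
$$X=g_0(Z),\qquad Y=f_0(Z)+U,\qquad \mathbb E[U\mid A]=0,$$
where $g_0$ is injective and $U$ may depend on the latent variable $Z$.

**Two-stage least squares.** If $f_0$ is affine in features $T(Z)$, two-stage least squares (2SLS) estimates its coefficients using $\mathbb E[T(Z)\mid A]$. An invertible affine change of features preserves this specification, while a nonlinear change generally does not. We therefore measure recovery up to affine maps.

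**Higher-order bias correction.** The exponent $4\beta/(4\beta+q)$ is classical for smooth functionals of a density or regression function (Bickel & Ritov, 1988; Birgé & Massart, 1995; Kerkyacharian & Picard, 1996). Our quadratic and cubic corrections follow that literature, Robins et al. (2008), and Newey & Robins (2018). Here the target is a space of functions, and the response in the nuisance regression is itself the unknown feature.

We handle this dependence by iterating a moment equation weighted by the inverse of the fitted density ratio. Such weights appear in odds-ratio estimation (Tchetgen Tchetgen et al., 2010) and interaction screening (Vuffray et al., 2016). Our lower bound uses moment matching and a sparse neighbourhood graph, as Shen et al. (2020) do for variance estimation.

## 3 Data Generative Process

As in InfoIV, the density of $Z$ given $A=a$ is proportional to a base density times $\exp\{T(z)\cdot\lambda(a)\}$. Write $t=T\circ g_0^{-1}$, with values in $\mathbb R^r$. The observed treatment then satisfies
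$$P(dx\mid A=a)=\exp\{t(x)\cdot\lambda(a)-\Gamma(a)\}\,\mu(dx),\tag{1}$$
where $\Gamma$ normalizes the distribution. We call $\lambda$ the first stage. Only (1) is used below, so $T$ need not act coordinatewise. We observe $n$ independent copies of $(X,A)$.

### 3.1 The Instrument as an Auxiliary Variable

Fix positive integers $r,q$ and $d\le d_X$, and numbers $s,\beta>0$ and $L>1$. The Hölder norm $\|\cdot\|_{C^s}$ bounds the derivatives through order $k=\lceil s\rceil-1$ and the $(s-k)$-Hölder constants of those of order $k$.

**Definition 3.1 (Model class).** The class $\mathcal P$ consists of the laws (1) with the following properties.

1. $\mu$ is a probability measure on $[0,1]^{d_X}$. For every $h\in(0,1]$, its support can be covered by at most $Lh^{-d}$ cubes of side $h$.
2. $t$ extends to $[0,1]^{d_X}$ with $\|t\|_{C^s}\le L$, and $\|\lambda\|_{C^\beta}\le L$ on $[0,1]^q$.
3. $\operatorname{Cov}_\mu(t)\succeq I/L$ and $\operatorname{Cov}(\lambda(A))\succeq I/L$.
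4. $A$ has a density $p$ on $[0,1]^q$ with $1/L\le p\le L$. Either $p$ is given to the estimator, or it is unknown and $\|p\|_{C^\gamma}\le L$ for a fixed $\gamma>2\min(\beta,\beta_*)$.

**Remark 3.2.** Condition 3 makes the usual rank conditions quantitative. Both $\mu$ and its support are unknown. The measure may be discrete or singular, and its coordinates may be arbitrarily dependent. The first option in condition 4 covers randomized instruments.

**Definition 3.3 (Affine recovery error).** For an encoder $\phi$ with values in $\mathbb R^r$, let
$$\operatorname{err}(\phi)=\inf_{R\in\mathbb R^{r\times r},\,c\in\mathbb R^r}\|R\phi+c-t\|_{L^2(P_X)}.$$

## 4 Debiased InfoIV

The estimator splits the sample into a fixed number of folds and uses a fresh fold for each step. Appendices A.1–A.3 specify it completely.

> **Algorithm 1: Debiased InfoIV (sketch)**
>
> **Initialization.** Minimize InfoNCE with the critic $\phi(x)\cdot\psi(a)-g(a)$.
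>
> **Correction, repeated three times.**
> (a) Regress the current features on $A$ at a coarse resolution, and convert the fitted means to natural parameters.
> (b) Estimate the bias of this coarse fit from single observations, close pairs, and close triples.
> (c) Regress inverse-weighted moments of $A$ on $X$, and solve the corrected moment equation for new features.

### 4.1 Recovering Representations at the Optimal Rate

**Theorem 4.1.** *Let $\rho_n=\max\{n^{-s/(2s+d)},\,n^{-4\beta/(4\beta+q)}\}$.*

*(a) The encoder $\hat\phi$ of Algorithm 1 has the following property. For every $\alpha>0$ there is $C_\alpha$ such that, for all large $n$ and all $P\in\mathcal P$, with probability at least $1-\alpha$,*
$$\|\hat\phi-(Rt+c)\|_{L^2(P_X)}\le C_\alpha\rho_n$$
*for some $R,c$ with $\|R\|$, $\|R^{-1}\|$ and $|c|$ bounded by a constant depending only on the class. In particular, $\operatorname{err}(\hat\phi)=O_P(\rho_n)$ uniformly over $\mathcal P$.*

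*(b) If $L$ is sufficiently large, there is $c_0>0$ such that*
$$\liminf_{n\to\infty}\ \inf_{\tilde\phi}\ \sup_{P\in\mathcal P}P^n\{\operatorname{err}(\tilde\phi)\ge c_0\rho_n\}>0.$$
*The infimum is over all estimators. The bound holds even when $\mu$ and $p$ are known and uniform.*

For example, the tabular experiments of InfoIV have $d=8$ and $q=10$. With a Lipschitz first stage, the usual rate for learning $\lambda$ is $n^{-1/12}$. The optimal feature rate is $n^{-1/6}$ when $s=2$. It improves to $n^{-2/7}$ at $s=16/3$, and further smoothness of the features does not improve it.

**Remark 4.2 (The original critic).** InfoIV uses a critic proportional to $\phi(x)Wa$, and its Theorem 4.1 fails as stated for nonlinear $\lambda$. Let $A$ be uniform on $[-1,1]$, let $X=Z$, and let $p(z\mid a)\propto e^{za^2}$ on $[0,1]$. The hypotheses of that theorem hold. Given $X=x$, the positive instrument and all negatives are independent and symmetric about zero. The conditional loss is therefore even and convex in $\phi(x)W$, for any number of negatives. Hence $\phi\equiv0$ is a global minimizer. This is why Algorithm 1 also learns $\psi$ and $g$.

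The second term of $\rho_n$ disappears when nonlinear coordinates are allowed.

**Proposition 4.3.** *For every $\beta>0$, there is an encoder $\check\phi$ such that, uniformly over $\mathcal P$,*
$$\|\check\phi-F\circ t\|_{L^2(P_X)}=O_P(n^{-s/(2s+d)}).$$
*With probability tending to one, the random map $F$ is analytic and bi-Lipschitz on a ball containing the range of $t$, with constants depending only on the class.*

Thus, for $\beta<\beta_*$, affine recovery is polynomially harder than recovery up to a diffeomorphism.

### 4.2 Debiased InfoIV-2SLS

**Corollary 4.4.** *Suppose also that $Y=f(X)+U$, where $f=\vartheta\cdot(1,t)$, $|\vartheta|\le L$, $\mathbb E[U\mid A]=0$ and $\mathbb EU^2\le L$. Assume the relevance condition $\operatorname{Cov}(\mathbb E[t(X)\mid A])\succeq I/L$. Then 2SLS on $\hat\phi$, with the instrument defined below, satisfies $\|\hat f-f\|_{L^2(P_X)}=O_P(\rho_n)$.*

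*Proof.* Replace $t$ by $Rt+c$ from Theorem 4.1 and transform $\vartheta$ accordingly. The assumptions persist with different constants. Let $\hat\eta$ be the regression of $\hat\phi(X)$ on $A$ defined in (8). By (9) and Theorem 4.1, it converges in $L^2$ to $\mathbb E[t(X)\mid A]$.

Use the instrument $W=(1,\hat\eta(A))$ on a fresh fold, whose average we denote by $\mathbb P_m$. Then
$$\hat\vartheta-\vartheta=\big(\mathbb P_m[W(1,\hat\phi)^\top]\big)^{-1}\,\mathbb P_m\big[W\{U+\vartheta\cdot(0,t-\hat\phi)\}\big].$$
Relevance makes the inverse $O_P(1)$. Exogeneity and Theorem 4.1 make the last factor $O_P(n^{-1/2}+\rho_n)$. The claim follows for $\hat f=\hat\vartheta\cdot(1,\hat\phi)$. ∎

## 5 Discussion and Conclusion

Theorem 4.1 replaces an infinite-data guarantee with matching finite-sample rates. It shows exactly when an unknown first stage slows affine recovery. Proposition 4.3 traces this slowdown to the choice of coordinates.

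The rates require conditions that population identifiability does not. In particular, boundedness excludes untruncated Gaussian features. The estimator uses the class parameters for tuning, and its initialization is a global minimization for which we claim no efficient algorithm. We have not proved that uncorrected InfoNCE with the richer critic is suboptimal. Nor do we claim that Corollary 4.4 is optimal, since $Y$ carries additional information. Finally, an unknown and very rough instrument density may change the exponent, as it does in variance estimation (Aronow & Lopatto, 2026).

## Appendix A: Theory

### A.1 Preliminaries

Write $Q$ for the law of $A$ and $Qf=\int f\,dQ$. Unmarked norms of functions are in $L^2(P_X)$ or $L^2(P_X\otimes Q)$. Each empirical average $\mathbb P_m$ uses a fresh fold of size $m\asymp n$, and expectations are conditional on earlier folds.

All $O_P$ statements are uniform over $\mathcal P$. "Bounded" means bounded by a class constant, on an event whose probability tends uniformly to one. If a step of the algorithm is undefined, it returns zero. The proofs show that this has vanishing probability.

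**The density ratio.** The log-density of $P$ with respect to $P_X\otimes Q$ is
$$\ell(x,a)=b(x)+t(x)\cdot\lambda(a)-\Gamma(a),\qquad b(x)=-\log Q\,e^{t(x)\cdot\lambda-\Gamma}.\tag{2}$$
Here $\Gamma$ is a smooth function of $\lambda$, and $b$ is a smooth function of $t$, in both cases with bounded derivatives. Thus $e^\ell$ and $dP_X/d\mu=e^{-b}$ are bounded above and away from zero. Moreover, $e^\ell$ has bounded $C^\beta$ norm in $a$ and bounded $C^s$ norm in $x$. For every bounded measurable $w$, it follows that
$$\|\mathbb E[w(X)\mid A=\cdot]\|_{C^\beta}\le C\|w\|_\infty,\qquad \|\mathbb E[w(A)\mid X=\cdot]\|_{C^s}\le C\|w\|_\infty.\tag{3}$$

A *frame* is a pair
$$(b',t')=(b+w\cdot t+w_0,\ Rt+c)$$
with $R,R^{-1},c,w,w_0$ bounded. These coefficients may depend on earlier folds. Setting $\lambda'=R^{-\top}(\lambda-w)$ and $\Gamma'=\Gamma+w_0+c\cdot\lambda'$ preserves (2). We drop the primes after choosing a frame. In every frame the four functions are bounded, and the covariances of $t$ and $\lambda$ are bounded below. Since $\int e^{\ell(x,a)}P_X(dx)=1$,
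$$\Gamma=K\circ\lambda,\qquad K(\theta)=\log\int e^{b+\theta\cdot t}\,dP_X.$$

**Resolutions.** Put $\varepsilon=\rho_n^{1/4}$. Let $h_1,h_2,h_3$ be the largest powers of two not exceeding $\varepsilon^{1/\beta}$, $\varepsilon^{2/\beta}$ and $\varepsilon^{3/(2\beta)}$, respectively. Let $N_j=h_j^{-q}$. The definition of $\rho_n$ gives $n^{-1}\le\varepsilon^{4+q/\beta}$ and $n^{-1}\le\varepsilon^{8+4d/s}$. Hence
$$\frac{N_1}{n}\lesssim\varepsilon^4,\qquad \frac1n+\frac{N_2}{n^2}+\frac{N_3}{n^2}+\frac{N_3^2}{n^3}\lesssim\varepsilon^8.\tag{4}$$

**Smoothing in the instrument.** Let $\Pi_h$ be the Lebesgue $L^2$ projection onto piecewise polynomials on the dyadic grid of side $h$. Their degree is fixed and at least $\beta$, and also at least $\gamma$ when $p$ is unknown. The kernel of $\Pi_h$ satisfies
$$|k_h(a,a')|\le Ch^{-q}\,\mathbf 1\{a,a'\text{ share a cell}\}.$$
Thus $\Pi_h$ is bounded on $L^\infty$, and Taylor's theorem gives $\|f-\Pi_hf\|_\infty\le Ch^\beta\|f\|_{C^\beta}$, and likewise for $\gamma$.

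For bounded $W$ and $h^{-q}\log n\le n$, Bernstein's inequality and a union bound over the $O(h^{-q})$ coefficients give
$$\big\|\mathbb P_m[k_h(\cdot,A)W]-\Pi_h\big(p\,\mathbb E[W\mid A=\cdot]\big)\big\|_\infty=O_P\Big(\sqrt{h^{-q}\log n/n}\Big).\tag{5}$$

If $p$ is known, set $\hat p=p$. Otherwise use the estimator in (5) with $W=1$ and $h\asymp(\log n/n)^{1/(2\gamma+q)}$, clip it to $[1/L,L]$, and normalize. With $\beta'=\min(\beta,\beta_*)$ we have $\varepsilon^2=n^{-2\beta'/(4\beta'+q)}$. Since $\gamma>2\beta'$,
$$\|\hat p-p\|_\infty=O_P(\varepsilon^2),\qquad L^{-2}\le\hat p\le L^2.\tag{6}$$
Let $\hat Q$ have density $\hat p$.

**Smoothing in the treatment.** Consider piecewise polynomials of degree $\lceil s\rceil$ on a grid of side $h\asymp n^{-1/(2s+d)}$ in $[0,1]^{d_X}$. To predict at $x$ from data $(X_i,W_i)_{i\le m}$, add the point $(x,0)$, fit by least squares, and return the fitted value at $x$. This rule is linear in the responses. Its analysis is a leave-one-out argument in the manner of Forster & Warmuth (2002).

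**Lemma A.1.** *If $W$ is bounded and $f(x)=\mathbb E[W\mid X=x]$ has bounded $C^s$ norm, this rule satisfies $\mathbb E\|\hat f-f\|^2\le Cn^{-2s/(2s+d)}$.*

*Proof.* Take $m+1$ observations, with response vector $\mathbf W$, mean vector $\mathbf f$ and hat matrix $\mathsf H$. By the covering condition, $\mathsf H$ is an orthogonal projection of rank $O(h^{-d})$. The prediction at $X_i$ from the other observations is $(\mathsf H\mathbf W)_i-\mathsf H_{ii}W_i$. By exchangeability, the risk is at most
$$\frac2{m+1}\,\mathbb E\Big[|\mathsf H\mathbf f-\mathbf f|^2+|\mathsf H(\mathbf W-\mathbf f)|^2+\sum_i\mathsf H_{ii}^2W_i^2\Big].$$
The first term is $O(mh^{2s})$ by Taylor approximation. Given the design, each of the others has expectation $O(\operatorname{tr}\mathsf H)=O(h^{-d})$. ∎

We also use the Sobolev inequality on a fixed ball $\mathcal B\subset\mathbb R^k$. For a smooth random function $F$, it gives
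$$\mathbb E\sup_{\mathcal B}|F|^2\le C\sum_{|\iota|\le k}\int_{\mathcal B}\mathbb E|\partial^\iota F|^2.\tag{7}$$

### A.2 The Contrastive Initialization

Choose a finite class of uniformly bounded triples $(\phi,\psi,g)$ that approximates every admissible $(t,\lambda,\Gamma)$ uniformly to order $\varepsilon$. For $t$, approximation is required only on $\operatorname{supp}\mu$.

Clipped piecewise polynomials with rounded coefficients suffice. For $\psi$ and $g$, use cells of side $h_1$. For $\phi$, use cells of side $\asymp\varepsilon^{1/s}$, and allow any choice of $O(\varepsilon^{-d/s})$ cells on which $\phi$ is nonzero. This class does not depend on $\mu$, and its log-cardinality is
$$O\big((\varepsilon^{-d/s}+\varepsilon^{-q/\beta})\log n\big)=o(n\varepsilon^2).$$

Retain the triples with $\operatorname{Cov}_{\hat Q}(\psi)\succeq I/(2L)$. Minimize $-\mathbb P_mS(X,A)$, where
$$S(x,a)=\phi(x)\cdot\psi(a)-g(a)-\log\hat Q\,e^{\phi(x)\cdot\psi-g}.$$
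This is InfoNCE (van den Oord et al., 2018) in the limit of many negatives from $\hat Q$. Write the minimizer as $\hat S=\hat b(x)+\hat t(x)\cdot\hat\psi(a)-\hat g(a)$, and put $\hat v=(\hat b,\hat t)$.

**Lemma A.2.** *The function $\hat v$ is bounded, and $\|\hat v-v'\|=O_P(\varepsilon)$ for some frame $v'$.*

*Proof.* The true log-density of $A$ given $X$, relative to $\hat Q$, is $S_0=\ell+\log(p/\hat p)$. Every $S-S_0$ is bounded and $\mathbb Ee^{S-S_0}=1$. Therefore
$$\mathbb E(S_0-S)=\mathbb E\big[e^{S-S_0}-1-(S-S_0)\big]\asymp\mathbb E(S-S_0)^2\asymp\|S-S_0\|^2.$$
Bernstein's inequality and a union bound give, simultaneously over the class,
$$|(\mathbb P_m-\mathbb E)(S_0-S)|\le\tfrac12\mathbb E(S_0-S)+O_P(\varepsilon^2).$$
The approximant to $(t,\lambda,\Gamma)$ is retained with probability tending to one. Comparing $\hat S$ with it and using (6) gives $\|\hat S-\ell\|=O_P(\varepsilon)$.

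Let $\omega=(1,\hat\psi)$ and $\Omega=Q[\omega\omega^\top]$, which has bounded inverse. We have $\hat v(x)=\Omega^{-1}Q[\omega(\hat S(x,\cdot)+\hat g)]$. Define
$$v'(x)=\Omega^{-1}Q[\omega(\ell(x,\cdot)+\hat g)].$$
Then $\|\hat v-v'\|=O_P(\varepsilon)$. Since $\Omega^{-1}Q\omega=(1,0)$, the function $v'$ has the form $(b+w\cdot t+w_0,\,Rt+c)$ with bounded coefficients.

It remains to bound $R^{-1}$. Take the $Q$-covariance of $\lambda$ with $\hat S(x,\cdot)-\ell(x,\cdot)$. This shows that $t-R'\hat t$ is within $O_P(\varepsilon)$ of a constant in $L^2(P_X)$, where
$$R'=\operatorname{Cov}_Q(\lambda)^{-1}\operatorname{Cov}_Q(\lambda,\hat\psi)$$
is bounded. The same is then true of $(I-R'R)t$. Since $\operatorname{Cov}(t)$ is bounded below, $R'R=I+O_P(\varepsilon)$. ∎

### A.3 The Correction and the Upper Bound

Given a bounded $\hat v=(\hat b,\hat t)$, one round proceeds as follows.

**(a) First stage.** Define
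$$\hat K(\theta)=\log\mathbb P_m e^{\hat b(X)+\theta\cdot\hat t(X)},\qquad \hat\eta(a)=\mathbb P_m\Big[\frac{k_{h_1}(a,A)\,\hat t(X)}{\hat p(A)}\Big].\tag{8}$$
Thus $\hat\eta$ estimates $\eta(a)=\mathbb E[\hat t(X)\mid A=a]$. Put
$$\Theta=(\nabla\hat K)^{-1},\qquad H(u,y)=u\cdot\Theta(y)-\hat K(\Theta(y)),\qquad \omega(a)=(1,\Theta(\hat\eta(a))).$$

**(b) Bias.** We estimate
$$B(u)=Q\big[\omega\,e^{H(u,\eta)-H(u,\hat\eta)}\big].$$
Define the symmetric multilinear maps
$$D_j(u,a)=\frac1{j!}\,\partial_y^j\Big[\omega(a)e^{H(u,y)-H(u,\hat\eta(a))}\Big]_{y=\hat\eta(a)}.$$
On a fresh fold let $\xi_i=\hat t(X_i)-\hat\eta(A_i)$. For $j=2,3$, put $z_i(a)=k_{h_j}(a,A_i)\xi_i/\hat p(A_i)$. Let $U_j(u)$ be the average, over ordered $j$-tuples of distinct observations, of the kernel
$$j\,D_j(u,A_1)[\xi_1,z_2(A_1),\dots,z_j(A_1)]-(j-1)\int D_j(u,a)[z_1(a),\dots,z_j(a)]\,\hat Q(da).$$
Set
$$\hat B(u)=\mathbb P_m\big[\omega(A)+D_1(u,A)[\xi]\big]+U_2(u)+U_3(u).$$

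**(c) Features.** Let $\mathcal B\subset\mathbb R^{1+r}$ be a ball about zero whose radius is a sufficiently large class constant. For $\mathsf v=(u_0,u)\in\mathcal B$, estimate
$$M(x,\mathsf v)=\mathbb E\big[\omega(A)e^{-u_0-H(u,\hat\eta(A))}\mid X=x\big]$$
by the rule of Lemma A.1, obtaining $\hat M$. Let $\hat v^+(x)$ minimize
$$|\hat M(x,\mathsf v)-\hat B(\hat t(x))|$$
over a fixed finite $1/n$-net of $\mathcal B$, with ties broken in a fixed order.

**Lemma A.3 (Contraction).** *Suppose $\|\hat v-v\|=O_P(\tau)$ for a frame $v=(b,t)$, where $\varepsilon^4\le\tau\le\varepsilon$. Then there is a frame $v^+$ with $\|v^+-v\|_\infty=O_P(\tau)$ and*
$$\|\hat v^+-v^+\|=O_P(\varepsilon\tau+\varepsilon^4).$$

*Proof.* We work in the frame $v$.

*Step 1: the first stage.* By (3)–(6), the residual $\zeta=\eta-\hat\eta$ satisfies
$$\|\zeta\|_\infty=O_P\big(h_1^\beta+\varepsilon^2\sqrt{\log n}\big)=O_P(\varepsilon).\tag{9}$$

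On any fixed ball, $\hat K-K$ and its first two derivatives are uniformly $O_P(\tau)$. Indeed, replacing $\mathbb P_m$ by $P_X$ costs $O_P(n^{-1/2})$ by (7). Replacing $\hat v$ by $v$ then costs $O(\|\hat v-v\|)$.

The matrix $\nabla^2K$ is the covariance of $t$ under a bounded tilt of $P_X$. Hence $\nabla^2\hat K\succeq cI$ on all the unit balls centred at the points $\lambda(a)$, with probability tending to one. If $|y-\nabla\hat K(\lambda(a))|<c/2$, the minimum of $\hat K(\theta)-y\cdot\theta$ on such a ball is interior. So $\Theta$ is defined at every such $y$. The derivatives of $\hat K$ are cumulants of a bounded variable. By the inverse function theorem, the derivatives of $\Theta$ of each fixed order are therefore bounded there.

Uniformly in $a$,
$$\eta(a)=\int\hat t\,e^{\ell(\cdot,a)}dP_X=\nabla K(\lambda(a))+O_P(\tau)=\nabla\hat K(\lambda(a))+O_P(\tau).$$
With (9), this places the segment from $\eta(a)$ to $\hat\eta(a)$ in the region just described, and gives
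$$\|\Theta(\eta)-\lambda\|_\infty=O_P(\tau),\qquad\|\Theta(\hat\eta)-\lambda\|_\infty=O_P(\varepsilon).\tag{10}$$
In particular, $\omega$ is bounded and $\Omega=Q[\omega\omega^\top]$ has bounded inverse. Since $\Gamma=K\circ\lambda$, the function
$$E(u,a)=u\cdot\lambda(a)-\Gamma(a)-H(u,\eta(a))$$
is affine in $u$, with coefficients that are $O_P(\tau)$ uniformly in $a$.

*Step 2: the bias estimate.* We show that, on every fixed ball,
$$\sup_u|\hat B(u)-B(u)|=O_P(\varepsilon^4),\qquad \sup_u\|\nabla B(u)\|=O_P(\varepsilon).\tag{11}$$
The second bound holds because differentiation in $u$ produces the factor $\Theta(\eta)-\Theta(\hat\eta)$. For the first, Taylor's theorem and (9) give
$$B(u)=Q\omega+\sum_{j=1}^3Q\,D_j[\zeta,\dots,\zeta]+O_P(\varepsilon^4).$$
The empirical average in $\hat B$ is unbiased for the terms of order zero and one.

For $j=2,3$, we have $\mathbb Ez_i=\zeta_j:=\Pi_{h_j}(\zeta p/\hat p)$. The grids are nested, so $\Pi_{h_j}\hat\eta=\hat\eta$. Consequently,
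$$\|\zeta-\zeta_j\|_\infty\le\|\eta-\Pi_{h_j}\eta\|_\infty+C\|\zeta\|_\infty\|p-\hat p\|_\infty=O_P(h_j^\beta+\varepsilon^3).$$
This is $O_P(\varepsilon^2)$ for $j=2$ and $O_P(\varepsilon^{3/2})$ for $j=3$. By independence,
$$\mathbb EU_j=j\,Q\,D_j[\zeta,\zeta_j,\dots,\zeta_j]-(j-1)\,\hat Q\,D_j[\zeta_j,\dots,\zeta_j].$$
Replacing $\hat Q$ by $Q$ costs $O_P(\varepsilon^{j+2})$. After this replacement, the differences from $Q\,D_j[\zeta,\dots,\zeta]$ are, up to sign,
$$Q\,D_2[\zeta-\zeta_2,\zeta-\zeta_2]\qquad\text{and}\qquad Q\,D_3[\zeta-\zeta_3,\zeta-\zeta_3,\zeta+2\zeta_3].$$
Both are $O_P(\varepsilon^4)$, uniformly in $u$.

For the variance, the symmetrized kernel of $U_j$ is bounded by
$$CN_j^{j-1}\mathbf 1\{A_1,\dots,A_j\text{ share a cell}\}.$$
Each cell has probability $O(1/N_j)$. The conditional expectation of the kernel given $i$ observations is thus at most $CN_j^{i-1}$ in size, and vanishes unless those observations share a cell. Its second moment is $O(N_j^{i-1})$. Hoeffding's variance formula and (4) give
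$$\mathbb E|U_j-\mathbb EU_j|^2\le C\sum_{i=1}^jN_j^{i-1}n^{-i}=O(\varepsilon^8).$$
The empirical average has variance $O(1/n)$. The same bounds hold for each $u$-derivative of fixed order. Applying (7) to $\hat B-\mathbb E\hat B$ proves (11).

*Step 3: the regression.* The responses in (c), and their derivatives in $\mathsf v$, are bounded functions of $A$. By (3), Lemma A.1 applies to each of them. The smoother is linear, so it commutes with differentiation in $\mathsf v$. Hence (7) gives
$$\Big\|\sup_{\mathsf v\in\mathcal B}|\hat M(\cdot,\mathsf v)-M(\cdot,\mathsf v)|\Big\|=O_P(n^{-s/(2s+d)})=O_P(\varepsilon^4).\tag{12}$$

*Step 4: the first-order error changes only the frame.* Define
$$\pi(u)=\Omega^{-1}Q[\omega E(u,\cdot)],\qquad v^+(x)=v(x)+\pi(t(x)).$$
The map $\pi$ is affine with coefficients $O_P(\tau)$. So, with probability tending to one, $v^+$ is a frame and takes values in $\mathcal B$. For fixed $x$, put
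$$\Delta=H(t(x),\eta)-H(t(x),\hat\eta),\qquad E^\perp=E(t(x),\cdot)-\pi(t(x))\cdot\omega.$$
Uniformly in $x$ and $a$, we have $\Delta=O_P(\varepsilon)$ and $E^\perp=O_P(\tau)$. By construction, $Q[\omega E^\perp]=0$.

The function $u_0+H(u,\hat\eta)$ is affine in $\mathsf v$ with gradient $\omega$. Subtracting its value at $v^+(x)$ from $\ell(x,\cdot)$ therefore leaves $\Delta+E^\perp$. It follows that, uniformly in $x$,
$$M(x,v^+(x))-B(t(x))=Q\big[\omega\{e^{\Delta}(e^{E^\perp}-1)-E^\perp\}\big]=O_P(\varepsilon\tau).\tag{13}$$

*Step 5: inversion.* On $\mathcal B$, the Jacobian
$$\partial_{\mathsf v}M=-Q\big[\omega\omega^\top e^{\ell(x,\cdot)-u_0-H(u,\hat\eta)}\big]$$
is bounded and uniformly negative definite. Thus $M(x,\cdot)$ is bi-Lipschitz, uniformly in $x$. Let
$$\Sigma(x)=\sup_{\mathsf v\in\mathcal B}|\hat M(x,\mathsf v)-M(x,\mathsf v)|+|\hat B(\hat t(x))-M(x,v^+(x))|.$$
Comparing $\hat v^+(x)$ with the net point nearest to $v^+(x)$ gives
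$$c|\hat v^+(x)-v^+(x)|\le2\Sigma(x)+C/n.$$
By (11), $\|\hat B(\hat t)-B(t)\|=O_P(\varepsilon^4+\varepsilon\tau)$. With (12) and (13), this gives $\|\Sigma\|=O_P(\varepsilon^4+\varepsilon\tau)$. ∎

**Proof of Theorem 4.1(a).** Lemma A.2 gives error $O_P(\varepsilon)$. Three applications of Lemma A.3 give errors $O_P(\varepsilon^2)$, $O_P(\varepsilon^3)$ and $O_P(\varepsilon^4)=O_P(\rho_n)$. Let $\hat\phi$ consist of the last $r$ coordinates of the final output. The final frame supplies $R$ and $c$. ∎

**Proof of Proposition 4.3.** Let $\hat\theta=\Theta(\hat\eta)$ from the first round. Obtain $\check\phi$ by regressing $\hat\theta(A)$ on $X$ as in Lemma A.1. In the frame of Lemma A.2, the regression function is exactly $F\circ t$, where
$$F(u)=\frac{Q[\hat\theta\,e^{u\cdot\lambda-\Gamma}]}{Q[e^{u\cdot\lambda-\Gamma}]}.$$
Lemma A.1 and (3) give the rate. The map $F$ is analytic. By (10), its Jacobian is
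$$\operatorname{Cov}_u(\hat\theta,\lambda)=\operatorname{Cov}_u(\lambda)+O_P(\varepsilon),$$
where the covariances are taken under the tilted law in the definition of $F$. On any fixed ball, this matrix is bounded and its symmetric part is bounded below. Hence $F$ is bi-Lipschitz there. Composing with the affine change of frame completes the proof. ∎

### A.4 The Lower Bound

Let $\mu$ be uniform on $[0,1]^d\times\{0\}$ and let $A$ be uniform on $[0,1]^q$. Put
$$y=1+a_1,\qquad\lambda^0(a)=(y,y^2,\dots,y^r),\qquad\mathbf e=(1,0,\dots,0).$$
Let $t^0(x)=(x_1,\dots,x_r)$ if $r\le d$, and $t^0(x)=(x_1,x_1^3,\dots,x_1^{2r-1})$ otherwise. In both cases, $1,t^0_1,\dots,t^0_r,x_1^2$ are linearly independent.

All models below have bounded Hölder norms and converge uniformly to $(t^0,\lambda^0)$. They therefore belong to $\mathcal P$ for large $L$ and $n$. If $r=d$ and $s\ge1$, their feature maps are also bi-Lipschitz on the cube. In that case they are InfoIV models with $T(z)=z$ and $g_0=t^{-1}$.

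**Reduction to subspaces.** Let $V(\phi)=\operatorname{span}\{1,\phi_1,\dots,\phi_r\}\cap L^2(\mu)$. Let $\operatorname{dist}$ be the operator-norm distance between orthogonal projections in $L^2(\mu)$. In all our models,
$$\operatorname{dist}(V(\phi),V(t))\le C\operatorname{err}(\phi).\tag{14}$$
To see this, note that $L^2(P_X)$ and $L^2(\mu)$ have equivalent norms, and the Gram matrix of $(1,t)$ is bounded below. So every unit vector of $V(t)$ is within $C\operatorname{err}(\phi)$ of $V(\phi)$. If this bound is less than one, both spaces have dimension $r+1$. Their distance is then the sine of the largest principal angle, which obeys the same bound. Otherwise (14) holds because $\operatorname{dist}\le1$.

It suffices to prove each term of the lower bound for estimating $V(t)$ in this metric. Below, $\kappa\in(0,1]$ is a small constant, and the constants $C$ do not depend on it.

**The term $n^{-s/(2s+d)}$.** This part is standard. Let $1/h=\lceil n^{1/(2s+d)}\rceil$. Choose a nonzero smooth $\chi$, supported in $(0,1)^d$ and orthogonal to all polynomials of degree at most $2r$. For binary vectors $\sigma$ indexed by the grid cells, set
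$$f_\sigma(x)=\kappa h^s\sum_j\sigma_j\chi(x/h-j),\qquad t^\sigma=t^0+f_\sigma\mathbf e,\qquad\lambda=\lambda^0,$$
where $f_\sigma$ depends only on the first $d$ coordinates.

The Varshamov–Gilbert lemma supplies at least $2^{h^{-d}/8}$ vectors with $\|f_\sigma-f_{\sigma'}\|_{L^2(\mu)}\gtrsim\kappa h^s$ for distinct pairs. Each difference is orthogonal to $V(t^0)$, and $V(t^{\sigma'})\to V(t^0)$ uniformly. Its distance from $V(t^{\sigma'})$ is therefore eventually at least half its norm. This distance equals that of $t_1^\sigma$ from $V(t^{\sigma'})$, so the subspaces are separated by order $\kappa h^s$.

The log-densities differ uniformly by $O(\kappa h^s)$. The Kullback–Leibler divergences between the sample laws are thus at most $Cn\kappa^2h^{2s}\le C\kappa^2h^{-d}$. For small $\kappa$, Fano's inequality proves the bound (Tsybakov, 2009, Chapter 2).

**The term $n^{-4\beta/(4\beta+q)}$.** We may assume $4\beta<q$, since otherwise the first term dominates. Set
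$$h=n^{-2/(4\beta+q)},\qquad\delta=\kappa h^\beta.$$
Then $nh^q$ is a negative power of $n$, and $n^2h^q\delta^4=\kappa^4$. Fix an integer $J\ge2$ with $n\delta^{2J+2}\to0$.

Let $P_0$ have first stage $\lambda^0$ and features
$$t^\delta=t^0+\tfrac12\delta^2x_1^2\,\mathbf e.$$
Write $p_0(x\mid a)$ for its conditional density with respect to $\mu$. Since $x_1^2\notin V(t^0)$,
$$\operatorname{dist}(V(t^\delta),V(t^0))\gtrsim\delta^2.\tag{15}$$
We construct a mixture of models with features $t^0$ that is hard to distinguish from $P_0$.

*Step 1: an exact mixture identity.* Define
$$K_0(\theta)=\log\int e^{\theta\cdot t^0}d\mu,\qquad f_\theta=e^{\theta\cdot t^0-K_0(\theta)},\qquad\theta(a,z)=\lambda^0(a)+\delta\sqrt y\,z\,\mathbf e.$$
Let $\nu_{\delta,y}$ be the probability law on $\mathbb R$ with density proportional to $\exp\{K_0(\theta(a,z))-z^2/2\}$. Then
$$\int f_{\theta(a,z)}(x)\,\nu_{\delta,y}(dz)=p_0(x\mid a).\tag{16}$$
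Indeed, the $K_0$ terms cancel, and the Gaussian integral makes the left side proportional in $x$ to $\exp\{t^0(x)\cdot\lambda^0(a)+\delta^2yx_1^2/2\}$. Both sides integrate to one.

All derivatives of $K_0$ of positive order are bounded. Hence $\nu_{\delta,y}$ has uniformly sub-Gaussian tails, and its moments are smooth in $(\delta,y)\in[-1,1]\times[1,2]$. At $\delta=0$ it is standard normal.

*Step 2: a bounded smooth field with the same moments.* Let $G_*$ be standard normal and define
$$\mathsf p_w(z)=z+\sum_{i=0}^{J-1}w_iz^i.$$
At $w=0$, the Jacobian of $w\mapsto(\mathbb E\,\mathsf p_w(G_*)^l)_{l=1}^J$ has entries $l\,\mathbb EG_*^{l-1+i}$. This is a row rescaling of a positive definite Gram matrix. The inverse function theorem gives a smooth $w(\delta,y)$, for small $|\delta|$ and all $y\in[1,2]$, such that $\mathsf p_{w(\delta,y)}(G_*)$ has the first $J$ moments of $\nu_{\delta,y}$.

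Let $G_j$, $j\in\mathbb Z^q$, be independent copies of a finitely supported variable whose first $J^2$ moments are standard normal. Gauss–Hermite quadrature provides one. Choose a smooth $\chi_0$ supported in $(-1,1)^q$ with $\sum_j\chi_0(a-j)^2=1$ for all $a$. Define
$$G(a)=\sum_jG_j\chi_0(a/h-j),\qquad\lambda^G(a)=\theta\big(a,\mathsf p_{w(\delta,y)}(G(a))\big).$$
At most $2^q$ summands are nonzero at any point. Thus $G$ is bounded, and the derivatives of $\lambda^G-\lambda^0$ of order $i$ are $O(\delta h^{-i})$. Its $C^\beta$ norm is therefore $O(\kappa)$. Every model $P_G$ with parameters $(t^0,\lambda^G)$ belongs to $\mathcal P$.

For each $a$, the first $J^2$ moments of $G(a)$ are standard normal, because they are unchanged when the $G_j$ are replaced by independent normals. Hence $\mathsf p_{w(\delta,y)}(G(a))$ has the first $J$ moments of $\nu_{\delta,y}$.

Expand $f_{\theta(a,z)}(x)$ in $z$ through order $J$. The remainder is at most $C\delta^{J+1}|z|^{J+1}e^{C|z|}$. By (16), the functions
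$$\Delta_G(x,a)=\frac{f_{\lambda^G(a)}(x)}{p_0(x\mid a)}-1$$
satisfy, uniformly,
$$|\Delta_G|\le C\delta,\qquad|\mathbb E_G\Delta_G|\le C\delta^{J+1}.\tag{17}$$

*Step 3: counting close instruments.* The instruments have the same law in every model. Join observations $i$ and $i'$ if $|A_i-A_{i'}|_\infty<2h$.

A component with more than $N$ vertices contains a tree on $N+1$ vertices. The probability of such a component is at most $C_Nn(nh^q)^N$, which tends to zero for a sufficiently large fixed $N$. By Markov's inequality, there are at most $Cn^2h^q$ edges with probability at least $7/8$. Condition on instruments for which every component has at most $N$ vertices and this edge bound holds.

Different components involve disjoint sets of coefficients $G_j$. The likelihood ratio of $\mathbb E_GP_G^n$ to $P_0^n$ therefore factors over components $\mathcal C$:
$$\Lambda=\prod_{\mathcal C}\Lambda_{\mathcal C},\qquad\Lambda_{\mathcal C}=\mathbb E_G\prod_{i\in\mathcal C}\big(1+\Delta_G(X_i,A_i)\big).$$
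Under $P_0$, these factors are conditionally independent with mean one. By (17), $|\Lambda_{\mathcal C}-1|\le C\delta^{J+1}$ for a singleton. For any other component, expanding the product gives $|\Lambda_{\mathcal C}-1|\le C\delta^2$. The number of these other components is at most the number of edges. Hence
$$\mathbb E_0[\Lambda^2\mid A_1,\dots,A_n]\le\exp\{Cn\delta^{2J+2}+Cn^2h^q\delta^4\}=\exp\{o(1)+C\kappa^4\}.$$
For small $\kappa$ and large $n$, it follows that
$$\operatorname{TV}(P_0^n,\mathbb E_GP_G^n)\le\tfrac18+o(1)+\tfrac12\sqrt{e^{o(1)+C\kappa^4}-1}\le\tfrac12.$$

Every test between $P_0^n$ and the mixture thus has error probabilities summing to at least $1/2$. Apply this to the test that selects whichever of $V(t^\delta)$ and $V(t^0)$ is closer to $V(\tilde\phi)$. By (14) and (15), under $P_0$ or some $P_G$,
$$\operatorname{err}(\tilde\phi)\gtrsim\delta^2=\kappa^2n^{-4\beta/(4\beta+q)}$$
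with probability at least $1/4$. Together with the first term, this proves Theorem 4.1(b). ∎
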